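\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\off}{\operatorname{off}_1}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title[Almost everywhere convergence of the naive Jacobi algorithm]{Almost everywhere convergence of the naive Jacobi eigenvalue algorithm under a recursive pivot strategy}
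\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The naive Jacobi algorithm diagonalizes one $2\times2$ principal submatrix at a time by a similarity that need not be unitary. For general matrices, its convergence has been established only near diagonal or triangular form. We show that changing the order of the pivots is enough to remove this restriction. For every $n\geq3$ there is a fixed sequence of pivot pairs under which the algorithm, in exact arithmetic, converges for almost every complex $n\times n$ matrix. We also construct a recursive random ordering of length $(n\log\frac1{\sigma\delta})^{O(\log n)}$. With probability at least $1-\delta$, it takes a complex Gaussian perturbation of size $\sigma$ of any matrix of Frobenius norm at most one into the region of quadratic convergence. The orderings are independent of the matrix and are not cyclic. The proof is based on an invariant measure and uses no decreasing norm.
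\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The most direct way to carry Jacobi's eigenvalue method over to a general complex matrix is to choose a $2\times2$ principal submatrix, diagonalize it by a similarity, and go on to another one. This is the \emph{naive Jacobi algorithm} of Zacharias~\cite{Zach}, later advocated by Veseli\'c~\cite{Ves}. Zacharias proved its local quadratic convergence. Begovi\'c Kova\v{c}, Milolo\v{z}a Pandur and Perkovi\'c~\cite{BMP} recently gave a checkable criterion for this convergence and treated almost triangular matrices. For other matrices they first run a different eigensolver in low precision. Their experiments also show convergence far outside the regions covered by the theory. This raises the question whether the algorithm can solve a general eigenvalue problem on its own.

Global results for Jacobi-type methods usually rest on a monotone quantity. In the Hermitian case this is the off-diagonal norm~\cite{FH}. Eberlein's method~\cite{Eb,BP} includes transformations designed to reduce the Frobenius norm. For methods that aim at the Schur form, see the limitations found by Wang~\cite{Wang} and the local analysis of Mehl~\cite{Mehl}. A naive step can increase the norm by an arbitrarily large factor, and we know of no global convergence result for such steps on general matrices, under any pivot strategy. Some matrices must be excluded, since the cyclic shift in~\cite[Section~4.2]{BMP} is left unchanged by every step.

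We keep the steps exactly as in~\cite{BMP} and change only their order. The main results, all in exact arithmetic and for $n\geq3$, are as follows.
\begin{itemize}
\item There is a sequence of pivot pairs, depending only on $n$, under which the algorithm converges for Lebesgue-almost every $A\in\C^{n\times n}$ (Theorem~\ref{tm:ae}).
\item An explicit random ordering of quasi-polynomial length takes a complex Gaussian matrix into the region of quadratic convergence with high probability (Theorem~\ref{tm:main}).
\item The same holds for a small complex Gaussian perturbation of an arbitrary matrix (Corollary~\ref{tm:smoothed}).
\end{itemize}

The ordering repeatedly diagonalizes a random principal submatrix of about two thirds of the current order. In an idealized version, every matrix that occurs has two diagonal blocks joined by a coupling of rank one. Such matrices carry a natural infinite measure, and one random round multiplies this measure by at most $1/2$. A bounded probability density must therefore leave every set of finite measure at a geometric rate. We show that, up to rare events, it can leave only through the decoupling of eigenvalues.

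Several ingredients come from earlier work. Rank-one couplings, arrowhead matrices and deflation are the tools of symmetric divide-and-conquer methods~\cite{Cuppen,GE}. Random and recursive Jacobi orderings have been studied for Hermitian problems in~\cite{DS} and~\cite{DLSW}. Our measure comes from the Atiyah--Hitchin form on rational functions~\cite{AH}, and Lemma~\ref{tm:volume} is a complex version of Jacobian formulas familiar from random matrix theory~\cite{DE,FR}. Gaussian perturbations of the input are used as in~\cite{BGKS}, where a different algorithm is shown to have polynomial cost. Our contribution concerns the convergence of the naive iteration and does not improve the complexity of the eigenvalue problem.

Section~\ref{sec:agm} describes the algorithm and the ordering. Section~\ref{sec:rankone} introduces the invariant measure, and Section~\ref{sec:ideal} analyzes the idealized process. In Section~\ref{sec:cvg} we transfer this analysis to the actual iteration and prove the main results. Section~\ref{sec:conclusion} discusses their scope.

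\section{Description of the algorithm}\label{sec:agm}

We write $\|\cdot\|$ for the spectral norm, $A[J]$ for a principal submatrix, and $A[T,B]$ for the submatrix with rows in $T$ and columns in $B$. A bound on $\|V^{\pm1}\|$ applies to both $V$ and $V^{-1}$. A complex matrix $O$ is \emph{orthogonal} if $O^TO=I$. A transformation acting on a subset of the indices is extended by the identity.

\subsection{One step}

For a pivot pair $(p,q)$, $p<q$, put
$$d=a_{qq}-a_{pp},\qquad s^2=d^2+4a_{pq}a_{qp},\qquad |d+s|\geq|d-s|.$$
Ties in the sign of $s$ are broken by a fixed rule depending on $d$ and $s^2$. If $s=0$, the pair is skipped. Otherwise $A$ is replaced by $V^{-1}AV$, where $V$ acts on the indices $p,q$ as
\begin{equation}\label{eq:step}
\begin{bmatrix}1&x\\0&1\end{bmatrix}\begin{bmatrix}1&0\\y&1\end{bmatrix},\qquad x=\frac{2a_{pq}}{d+s},\qquad y=-\frac{a_{qp}}{s}.
\end{equation}
This is the step of~\cite[Algorithm~1]{BMP}. It annihilates $a_{pq}$ and $a_{qp}$ and changes $a_{pp},a_{qq}$ by $\mp xa_{qp}$. Note that $|d+s|\geq\max(|d|,|s|)$.

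A \emph{word} $\W$ is a finite sequence of pivot pairs, and $F_\W(A)$ is the result of the corresponding steps. Two properties follow from~\eqref{eq:step}. If all pivots lie in $J$, the accumulated transformation depends only on $A[J]$. If a word produces the transformation $V$ on $A$, then it produces $Z^{-1}VZ$ on $Z^{-1}AZ$, for every nonsingular diagonal $Z$. We call the second property \emph{equivariance}.

\subsection{The pivot strategy}

Algorithm~\ref{agm:word} generates a random word $\W_K$ from $n\geq3$ and a positive integer $K$. It does not look at the matrix. The call \textsc{Merge}$(T,B)$ is meant to diagonalize $A[T\cup B]$ when $A[T]$ and $A[B]$ are already diagonal.

\begin{algorithm}[ht]
\caption{The recursive pivot ordering $\W_K$}\label{agm:word}
\begin{algorithmic}
\For{$k=2,\ldots,n$}
\State \textsc{Merge}$(\{k\},\{1,\ldots,k-1\})$
\EndFor
\Statex
\Procedure{Merge}{$T,B$}
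\State $J=T\cup B$; \ $\nu=|J|$
\State \textbf{if} $\nu=2$ \textbf{then} output the pivot pair $J$ and return
\State \textbf{if} $|T|>|B|$ \textbf{then} interchange $T$ and $B$
\For{$K$ rounds}
\State choose $S\subset B$ with $|S|=\lfloor\nu/3\rfloor$ uniformly at random
\State \textsc{Merge}$(T,B\setminus S)$
\State $T=S$; \ $B=J\setminus S$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

A call has \emph{order} $\nu$ and \emph{type} $(|T|,|B|)$. Its subcalls have order $\lceil2\nu/3\rceil\leq4\nu/5$. If the outermost calls have depth $0$, all depths are therefore at most $D=\lfloor5\log n\rfloor$, and $\W_K$ has length at most $nK^D$.

\subsection{Almost diagonal matrices}

Put $\off(A)=\sum_{i\neq j}|a_{ij}|$ and $\mu(A)=\min_{i\neq j}|a_{ii}-a_{jj}|$. Our target is the set
$$\D=\{A\in\C^{n\times n}:\ \mu(A)>0,\ \ 80n\off(A)\leq\mu(A)\}.$$
By~\cite[Theorem~3.7]{BMP}, every cyclic strategy converges quadratically if $\mu(A)>0$ and $80(n-1)\max_{i\ne j}|a_{ij}|\leq\mu(A)$. This applies to all $A\in\D$. We also need an elementary statement for arbitrary orderings.

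\begin{Lemma}\label{tm:local}
Let $A\in\D$, and suppose that every pivot pair occurs infinitely often. Then the iterates converge to a diagonal matrix, and the accumulated transformations converge to a nonsingular eigenvector matrix of $A$.
\end{Lemma}

\begin{proof}
Let $\mu_0=\mu(A)$. Suppose that the current matrix has $\mu\geq\mu_0/2$ and $\off\leq\mu_0/20$, and put $t=|a_{pq}|+|a_{qp}|\leq\mu/10$. Then $|s|\geq\mu/2$, so $|x|\leq2|a_{pq}|/\mu$, $|y|\leq2|a_{qp}|/\mu$ and $|x|+|y|+|xy|\leq3t/\mu$. The off-diagonal entries other than the pivots change by at most $3t\off/\mu\leq t/2$ in total. Hence $\off$ decreases by at least $t/2$. Each diagonal entry changes by at most $t/20$.

The sum of $t$ over these steps is thus at most $\mu_0/10$, and both suppositions persist. All changes are summable, so the iterates and the transformations converge. The transformations have determinant one. Each off-diagonal entry vanishes infinitely often, so its limit is zero.
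\end{proof}

\section{Matrices with rank-one coupling}\label{sec:rankone}

\subsection{An invariant measure}

A \emph{spoke} is a pair $(d,w)\in\C^2$, with \emph{position} $d$ and \emph{weight} $w$. It is \emph{live} if $w\neq0$ and \emph{dead} otherwise. For a finite set $\Sigma$ of spokes with distinct positions and $c\in\C$, define
$$Q_\Sigma(z)=\prod_\Sigma(z-d),\qquad G_\Sigma(z)=\sum_\Sigma\frac{w}{z-d},\qquad f_{c,\Sigma}=(z-c-G_\Sigma)\,Q_\Sigma.$$
Thus $f_{c,\Sigma}$ is the characteristic polynomial of the symmetric arrowhead matrix with corner entry $c$, other diagonal entries $d$, and border entries $\sqrt w$. For each spoke,
\begin{equation}\label{eq:weight}
f_{c,\Sigma}(d)=-w\,Q_\Sigma'(d).
\end{equation}

Let $|dz|^2$ denote area measure. We measure positions by area, and weights by $|dw/w|^2$ plus a unit mass at $0$. Call the product measure $\mm$, and give $k$-element sets of spokes the measure $\mm_k=\mm^{\otimes k}/k!$. For $\psi\geq0$,
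\begin{equation}\label{eq:split}
\int\sum_{\Sigma_1\subset\Sigma,\ |\Sigma_1|=k}\psi(\Sigma_1,\Sigma\setminus\Sigma_1)\,d\mm_{k+l}(\Sigma)=\iint\psi\,d\mm_k\,d\mm_l.
\end{equation}
For $r\neq0$, write $\Gamma\leftrightarrow(c,r,\Sigma)$ if $\Gamma$ and $\Sigma$ have the same dead spokes and
$$G_\Gamma=\frac{r}{z-c-G_\Sigma}.$$
Then $Q_\Gamma=f_{c,\Sigma}$, $G_\Gamma=rQ_\Sigma/Q_\Gamma$, and $r$ is the sum of the weights in $\Gamma$.

\begin{Lemma}\label{tm:volume}
Outside null sets, this relation is a bijection between the $k$-element sets $\Gamma$ containing a live spoke and the triples $(c,r,\Sigma)$ with $|\Sigma|=k-1$. It takes $\mm_k$ to $|dc|^2\,|dr/r|^2\,\mm_{k-1}$.
\end{Lemma}

\begin{proof}
Dead spokes are unchanged, so by~\eqref{eq:split} we may assume that there are none. Write $\Gamma=\{(\lambda_i,\gamma_i)\}$ and $G_\Gamma=P/f$, where $f=Q_\Gamma$. Let $df$ and $dP$ be the products of the differentials of the free coefficients, and let $\Delta$ be the Vandermonde determinant of the $\lambda_i$. Then $df=\pm\Delta\prod d\lambda_i$. Since $\gamma_i=P(\lambda_i)/f'(\lambda_i)$, for fixed $\lambda$ we have $\prod d\gamma_i/\gamma_i=\pm\Delta\,dP/\prod P(\lambda_i)$. Therefore
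$$\mm_k=\left|\frac{df\,dP}{\Res(f,P)}\right|^2,\qquad\text{and likewise}\qquad\mm_{k-1}=\left|\frac{dQ\,dR}{\Res(Q,R)}\right|^2,$$
where $G_\Sigma=R/Q$ and $Q=Q_\Sigma$.

The relation says that $P=rQ$ and $f=(z-c)Q-R$. By Euclidean division, it is a bijection outside null sets. We have $dP=\pm r^{k-1}dr\,dQ$, and $df=\pm dc\,dR$ for fixed $Q$. Finally, $\Res(f,P)=\pm r^k\Res(Q,R)$. Substitution proves the claim.
\end{proof}

\subsection{States and transitions}

A \emph{state} of type $(m,\nu-m)$ is a triple $\zeta=(c,\sE,\sB)$, where $\sE$ and $\sB$ are sets of $m-1$ and $\nu-m$ spokes. Its polynomials are $f=f_{c,\sE\cup\sB}$ and $Q=Q_{\sE\cup\sB}$. States of a given type carry the measure $\omega=|dc|^2\,\mm_{m-1}\,\mm_{\nu-m}$.

Let $|T|=m$ and $|B|=\nu-m$. A complex symmetric matrix $Y$ indexed by $T\cup B$ \emph{realizes} $\zeta$ if
$$Y[T]=\diag(a_i),\qquad Y[B]=\diag(d_j),\qquad Y[T,B]=uv^T,$$
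where $\sB=\{(d_j,v_j^2)\}$ and $\{(a_i,u_i^2)\}\leftrightarrow(c,1,\sE)$. If $\tilde u$ is $u$ padded with zeros, taking a Schur complement gives
\begin{equation}\label{eq:schur}
\det(zI-Y)=f,\qquad \tilde u^T(zI-Y)^{-1}\tilde u=\frac1{z-c-G_{\sE\cup\sB}}.
\end{equation}

Given $\sS\subset\sB$, we call $(c,\sE,\sB\setminus\sS)$ the \emph{child} and put $\sR=\sE\cup(\sB\setminus\sS)$. If $\sS$ contains a live spoke, define the \emph{transition} to $\zeta^+=(c^+,\sE^+,\sB^+)$ by
\begin{equation}\label{eq:transition}
\sS\leftrightarrow(c^+,r,\sE^+),\qquad \sB^+\leftrightarrow(c,r,\sR).
\end{equation}
It is defined almost everywhere and preserves the number of dead spokes. It also preserves $f$, because for both states
\begin{equation}\label{eq:f}
f=Q_{\sS}\,Q_{\sB^+}-r\,Q_{\sE^+}Q_{\sR},\qquad Q_{\sB^+}=f_{c,\sR}.
\end{equation}

\begin{Lemma}\label{tm:realize}
Let $Y$ realize $\zeta$, let $S\subset B$ correspond to $\sS$, and put $J'=(T\cup B)\setminus S$. Then $Y[J']$ realizes the child. Suppose that it has simple eigenvalues and an orthogonal eigenvector matrix $O$. If $\sS$ has no live spoke, then $O^TYO$ is diagonal. If $\zeta^+$ is defined, then $O^TYO$ realizes it on $(S,J')$.
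\end{Lemma}

\begin{proof}
The first assertion is immediate. The matrix $O^TYO$ is diagonal on $S$ and on $J'$, and its $(S,J')$ block is $v_S(O^T\tilde u)^T$. This vanishes if $\sS$ has no live spoke. Otherwise take $u^+=v_S/\sqrt r$ and $v^+=\sqrt r\,O^T\tilde u$. Formula~\eqref{eq:schur} for the child shows that the squared entries of $v^+$ are the weights of $\sB^+$.
\end{proof}

The following identity is the source of convergence.

\begin{Proposition}\label{tm:half}
Let $\zeta$ have type $(m,\nu-m)$, and choose $\sS$ uniformly among the $l$-element subsets of $\sB$, $l\geq1$. Discard the choices with no live spoke. The image of $\omega$ under the transition is
$$\binom{\nu-l-1}{m-1}\binom{\nu-m}{l}^{-1}\omega.$$
For $m=l=\lfloor\nu/3\rfloor$, the factor equals $m/(\nu-m)\leq1/2$.
\end{Proposition}

\begin{proof}
Use~\eqref{eq:split} first to separate $\sS$ from $\sB$, and then to join $\sE$ with $\sB\setminus\sS$. This shows that $(c,\sR,\sS)$ has measure $|dc|^2\,\mm_{\nu-l-1}\,\mm_l$ times the stated factor. By Lemma~\ref{tm:volume}, both substitutions in~\eqref{eq:transition} preserve measure.
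\end{proof}

\section{The idealized process}\label{sec:ideal}

We now follow the transitions while setting very small weights to zero. These deflations belong only to the proof.

\subsection{Parameters and bounds}

Assume that $K\geq n^{C}$ for a sufficiently large absolute constant $C$. For $0\leq h\leq D+1$, put
\begin{gather*}
H_h=\exp\bigl(20^{h-D-1}K/3\bigr),\qquad H=H_0,\qquad L=H^{1/(2n)},\\
\kappa=e^{n^2K},\qquad\rho=e^{2n^5K},\qquad N_h=(40K)^{D+1-h}.
\end{gather*}
Thus $H_{h+1}=H_h^{20}\leq e^{K/3}$ for $h\leq D$, and $\log H\geq K/(60n^{15})$. Since $\log N_0=O(\log n\log K)$, we have
\begin{equation}\label{eq:L}
L\geq100\,nN_0\log\rho.
\end{equation}
We use two consequences without comment. For any absolute constant $C_1$ that occurs below, $(C_1n^6L)^n\leq L^{2n}=H$ and $\rho^{C_1n}\leq e^{L/10}$.

For a monic polynomial $g$, let $\gap(g)$ be the least distance between its zeros, counted with multiplicity ($\infty$ if $\deg g\leq1$). Let $\M(g)=\prod\max(1,|\lambda_i|)$, taken over its zeros, be its Mahler measure. If $\|g\|_1$ is the sum of the moduli of the coefficients, then $\M(g)\leq\|g\|_1\leq2^{\deg g}\M(g)$. We also use
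\begin{equation}\label{eq:mahler}
\operatorname{vol}\Bigl\{\lambda\in\C^k:\prod\max(1,|\lambda_i|)\leq M\Bigr\}\leq M^3\int\prod\max(1,|\lambda_i|)^{-3}=(3\pi)^kM^3.
\end{equation}

Let $0\leq h\leq D$. A state of order at most $n$ is \emph{$h$-admissible} if
\begin{itemize}
\item[(a)] $\M(f)\leq H_h^2$ and $\M(Q)\leq H_{h+1}$;
\item[(b)] $\gap(Q)\geq1/\kappa$ and $\gap(f_{c,\sE})\geq1/\kappa$;
\item[(c)] its live weights have modulus at least $e^{-L}$ in $\sB$ and at least $e^{-3nL}$ in $\sE$.
\end{itemize}
It is \emph{$h$-initial} if, in addition, $\M(f)\leq H_h$.

Two further conditions will be tested after each transition. A state is \emph{$h$-regular} if $\M(Q)\leq H_{h+1}$ and $\gap(f),\gap(Q)\geq1/\kappa$. Let $f_\circ,Q_\circ$ be its polynomials after removal of the dead spokes. The state is \emph{tame} if every distance between a zero of $f_\circ$ and a zero of $Q_\circ$ lies in $[e^{-6n^2L},e^{6n^2L}]$.

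\begin{Lemma}\label{tm:bounds}
Let $\zeta$ be $h$-admissible and $\Sigma\subset\sE\cup\sB$.
\begin{itemize}
\item[(i)] The positions and $c$ have modulus at most $e^K$. The weights and the zeros of $f_{c,\Sigma}$ have modulus at most $e^{2n^3K}$.
\item[(ii)] If all spokes of $\Sigma$ are live, their positions are at distance at least $e^{-4nL}$ from the zeros of $f_{c,\Sigma}$. In particular, $\zeta$ is tame.
\item[(iii)] Every realization has $\|u\|,\|Y\|\leq\rho$. If $\gap(f)\geq1/\kappa$, then $Y$ has an orthogonal eigenvector matrix of norm at most $\rho$.
\end{itemize}
\end{Lemma}

\begin{proof}
The zeros of $f$ and $Q$ have modulus at most $e^{K/3}$, and $c$ is the difference of their sums. By~\eqref{eq:weight}, $|w|\leq(2e^{K/3}\kappa)^n$. The norm of the arrowhead matrix then bounds the zeros of $f_{c,\Sigma}$. This proves (i).

In (ii), \eqref{eq:weight} gives $|f_{c,\Sigma}(d)|\geq e^{-3nL}\kappa^{-n}$. Bound all linear factors except one by (i).

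For (iii), $|u_i|^2=|Q_\sE(a_i)/f_{c,\sE}'(a_i)|\leq e^{3n^4K}$, whence $\|u\|,\|Y\|\leq e^{2n^4K}$. By Lagrange interpolation, each spectral projector of $Y$ has norm at most $(2\|Y\|\kappa)^n\leq e^{3n^5K}$. By symmetry it equals $oo^T$ with $o^To=1$, and its norm is $\|o\|^2$. These vectors $o$ form the required matrix.
\end{proof}

\subsection{Exceptional states}

\begin{Lemma}\label{tm:regular}
For each type, the tame states with $\M(f)\leq H_h^2$ have measure at most $H_h^7$. Those among them that are not $h$-regular have measure at most $H_h^{-10}$.
\end{Lemma}

\begin{proof}
Forgetting the division into $\sE$ and $\sB$ costs a factor of at most $2^n$. Adjoin a variable $r$ with $1\leq|r|\leq e$, a set of measure $2\pi$. By Lemma~\ref{tm:volume} we may pass to $\Gamma=\{(\lambda_i,\gamma_i)\}\leftrightarrow(c,r,\sE\cup\sB)$. Then
\begin{equation}\label{eq:rQ}
f=\prod_i(z-\lambda_i),\qquad rQ=\sum_i\gamma_i\frac{f}{z-\lambda_i},\qquad r=\sum_i\gamma_i.
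\end{equation}
Fix $\lambda$ and the choice of dead spokes. Tameness confines each live weight $\gamma_i=rQ_\circ(\lambda_i)/f_\circ'(\lambda_i)$ to an annulus, determined by these data, on which $\log|\gamma_i|$ varies by at most $13n^3L$. Enlarge our set to all $\Gamma$ with weights in these annuli and $\M(f)\leq H_h^2$. By~\eqref{eq:mahler}, its measure is at most $v=(C_1n^3L)^nH_h^6$. This proves the first claim.

Put $\tau=H_h^{-17}$. The integral in~\eqref{eq:mahler} shows that the part with $\gap(f)<\tau$ has measure at most $n^2\tau v$. On the rest, number the weights so that $\gamma_1$ has the largest modulus, and fix everything except its argument. The argument is uniformly distributed.

For $\nu\geq3$, the discriminant of $rQ$, of formal degree $\nu-1$ in $z$, is a polynomial of degree $2\nu-4$ in $\gamma_1$. Its leading coefficient is $\disc(f/(z-\lambda_1))$, of modulus at least $\tau^{(\nu-1)(\nu-2)}$. Except for a fraction $n\tau$ of the arguments, $\gamma_1$ is at distance at least $\tau|\gamma_1|$ from the zeros of this polynomial and from $-\sum_{i>1}\gamma_i$. For $\nu=2$ only the last point is needed. For the remaining arguments, $\tau|\gamma_1|\leq|r|\leq n|\gamma_1|$, and~\eqref{eq:rQ} gives
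$$\M(Q)\leq n2^nH_h^2/\tau\leq H_{h+1},\qquad|\disc Q|\geq(\tau/n)^{2\nu-4}\tau^{(\nu-1)(\nu-2)}\geq H_{h+1}^{-n^2}.$$
Since $|\disc Q|\leq\gap(Q)^2(2H_{h+1})^{n^2}$, we get $\gap(Q)\geq1/\kappa$. Also $\tau\geq1/\kappa$. The states that are not regular thus have measure at most $2^n(n^2+n)\tau v\leq H_h^{-10}$.
\end{proof}

\begin{Lemma}\label{tm:tame}
Consider pairs $(\zeta,\sS)$, where $\zeta$ is $h$-admissible of a fixed type and $\sS\subset\sB$ has a fixed size and contains a live spoke. Measure them by $\omega$ and the uniform choice of a subset.
\begin{itemize}
\item[(i)] The pairs for which $\zeta^+$ is undefined or not tame have measure at most $e^{-L}$.
\item[(ii)] If $\zeta^+$ is $h$-regular, the live weights of $\sE^+$ have modulus at least $e^{-3nL}$.
\end{itemize}
\end{Lemma}

\begin{proof}
Remove the dead spokes from all polynomials. Let $\alpha$ and $\beta$ range over the live positions of $\sE^+$ and $\sB^+$. By Lemma~\ref{tm:bounds}, $c$ and each spoke of $\zeta$ range over sets of measure at most $e^{3K}$, even if the bound on the positions is doubled.

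We exclude two events. The first is $|r|<e^{-2L}$. Given the other variables, it confines a live weight of $\sS$, whose modulus is at least $e^{-L}$, to a set of measure at most $\pi e^{-2L}$. The second is that $|\alpha-\beta|<e^{-L}$ for some $\alpha,\beta$. Translating $c$ and all positions of $\sR$ by the same number translates every $\beta$ and fixes every $\alpha$. With the differences between these positions and $c$ fixed, the event confines $c$ to an area of at most $\pi n^2e^{-2L}$. Together the events have measure at most $e^{4nK-2L}\leq e^{-L}$.

Outside them, the identity $Q_{\sE^+}=r^{-1}\sum_\sS wQ_\sS/(z-d)$ gives $|\alpha|\leq\|Q_{\sE^+}\|_1\leq e^{3L}$. All distances under consideration are therefore at most $e^{4L}$. For a live spoke $(d,w)$ of $\sS$, the same identity always gives
\begin{equation}\label{eq:QE}
|Q_{\sE^+}(d)|=|wQ_\sS'(d)/r|\geq e^{-2L}.
\end{equation}
Hence $|d-\alpha|\geq e^{-4nL}$. By Lemma~\ref{tm:bounds}(ii), the same lower bound holds between $\beta$ and the live positions of $\sR$. Now~\eqref{eq:f} yields
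$$|f(\alpha)|=|Q_\sS(\alpha)Q_{\sB^+}(\alpha)|\geq e^{-4n^2L},\qquad|f(\beta)|=|rQ_{\sE^+}(\beta)Q_\sR(\beta)|\geq e^{-4n^2L}.$$
Each zero of $f$ is thus at distance at least $e^{-4n^2L-4nL}\geq e^{-6n^2L}$ from every $\alpha$ and $\beta$. This proves (i).

If $\zeta^+$ is regular, then $|\alpha|\leq e^K$, so~\eqref{eq:QE} gives $|d-\alpha|\geq e^{-5L/2}$. By~\eqref{eq:weight}, the weight at $\alpha$ has modulus $|Q_\sS(\alpha)/Q_{\sE^+}'(\alpha)|\geq e^{-3nL}$.
\end{proof}

\subsection{Termination}

Consider a call of order $\nu\geq3$ at depth $h$ and an $h$-initial state of its type. The \emph{idealized process} has $K$ rounds, in which $\sS\subset\sB$ is chosen uniformly with $|\sS|=\lfloor\nu/3\rfloor$. If the call interchanges $T$ and $B$, these are preceded by an extra round with $\sS=\sB$. Each round proceeds as follows.
\begin{enumerate}
\item If $\sS$ has no live spoke, the process \emph{terminates}.
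\item Otherwise, if $\zeta^+$ is undefined, not tame, or not $h$-regular, the process \emph{fails}.
\item Otherwise, the weights of $\sB^+$ of modulus less than $e^{-L}$ are set to zero. The result of this \emph{deflation} is the next state.
\end{enumerate}
The process also fails if it has not terminated after the last round. Its \emph{children} are those of the rounds that end by rule (1) or (3), not counting the extra round.

All its states are $h$-admissible. Indeed, at most $n$ weights are ever set to zero, and each changes $f$ by at most $e^{-L}2^nH_{h+1}$ in $\|\cdot\|_1$. Hence $\M(f)\leq2^nH_h+1\leq H_h^2$ throughout. The other conditions follow from regularity, the identity $f_{c^+,\sE^+}=Q_\sS$, and Lemma~\ref{tm:tame}(ii).

All its children are $(h+1)$-initial. The polynomial $f_{c,\sR}$ divides $f$ under rule (1), and it divides the new $Q$ under rule (3). So its Mahler measure is at most $H_{h+1}$. The other conditions are inherited.

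For an $h$-initial state, define recursively
\begin{equation}\label{eq:phi}
\varphi_h(\zeta)=\mathbf 1_{\{\gap(f)<1/\kappa\}}+\mathbb P(\text{the process fails})+\mathbb E\sum_{\text{children }\zeta'}\varphi_{h+1}(\zeta').
\end{equation}
For order $2$ only the first term is present.

\begin{Proposition}\label{tm:ideal}
For the type of any call at depth $h$, the integral of $\varphi_h$ over the $h$-initial states is at most $2H_h^{-8}$.
\end{Proposition}

\begin{proof}
We use downward induction on $h$. By Lemmas~\ref{tm:bounds}(ii) and~\ref{tm:regular}, the first term of~\eqref{eq:phi} contributes at most $H_h^{-10}$. This settles order $2$, and in particular depth $D$.

For larger orders, start the process from $\omega$ restricted to the $h$-initial states, and follow the density of the mass that has not stopped. By Proposition~\ref{tm:half}, a transition multiplies an upper bound for the density by at most $2^n$, and by at most $1/2$ from the third transition on. This holds separately for each number of dead spokes.

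By~\eqref{eq:weight}, the live weights of a tame regular state have modulus at least $e^{-7n^3L}$. The density produced by deflating $i$ spokes is obtained by choosing them, in at most $n^i$ ways, and integrating their weights over $e^{-7n^3L}\leq|w|\leq1$. This costs a factor of at most $b^i$, where $b=50n^4L$. Consequently, if the density on the states with $j$ dead spokes is at most $M(4b)^j$ for all $j$, then after deflation it is at most
$$\sum_{i\leq j}M(4b)^{j-i}b^i\leq\tfrac43M(4b)^j.$$
After $k\geq0$ transitions, before or after deflation, the density is therefore at most
\begin{equation}\label{eq:density}
4^{n+1}(4b)^n(2/3)^k\leq H(2/3)^k.
\end{equation}

These bounds sum to at most $3H$. By Lemmas~\ref{tm:regular} and~\ref{tm:tame}, the mass that fails by rule (2) is at most $3H(e^{-L}+H_h^{-10})$. The mass left after the last round is at most $H(2/3)^KH_h^7\leq H_h^{-12}$. Thus the first two terms of~\eqref{eq:phi} contribute at most $H_h^{-8}$.

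The density of a child is bounded by integrating out $\sS$. We have $\M(Q_\sS)\leq H_{h+1}$, and the live weights of $\sS$ have modulus in $[e^{-L},e^L]$. By~\eqref{eq:mahler}, such sets $\sS$ have measure at most $HH_{h+1}^3$. By~\eqref{eq:density} and the induction hypothesis, the last term of~\eqref{eq:phi} contributes at most $3H\cdot HH_{h+1}^3\cdot2H_{h+1}^{-8}\leq H_h^{-8}$.
\end{proof}

\section{Global convergence}\label{sec:cvg}

\subsection{The actual iteration}

The algorithm performs no deflations, and its subcalls diagonalize their submatrices only approximately. We show that it stays close to the idealized process. The identity $W^{-1}-O^{-1}=W^{-1}(O-W)O^{-1}$ gives the following estimate. If $\|O^{\pm1}\|,\|Y\|\leq\rho$ and $\|W-O\|,\|X-Y\|\leq\epsilon\leq\rho^{-2}$, then
\begin{equation}\label{eq:lip}
\|W^{\pm1}\|\leq2\rho,\qquad\|W^{-1}XW-O^{-1}YO\|\leq\rho^5\epsilon.
\end{equation}

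\begin{Lemma}\label{tm:pert}
Let $R\geq4n$, and let $O^{-1}YO=\diag(\lambda_i)$ have order at most $n$, with $|\lambda_i-\lambda_j|\geq1/R$ for $i\neq j$. Suppose that $\|O^{\pm1}\|,\|W^{\pm1}\|\leq R$ and $\|W^{-1}YW-\diag(t_j)\|\leq\epsilon\leq R^{-7}$. Then $W=W_1Z$, where $Z$ is diagonal, $\|Z^{\pm1}\|\leq R^3$, and $\|W_1-O\Pi\|\leq R^7\epsilon$ for a permutation matrix $\Pi$.
\end{Lemma}

\begin{proof}
The entries of $U=O^{-1}W$ satisfy $|\lambda_i-t_j||u_{ij}|\leq R^2\epsilon$. For each $j$, at most one $i$ has $|\lambda_i-t_j|<1/(2R)$. Hence $U=U_0+U_1$, where $U_0$ has at most one nonzero entry in each column and $\|U_1\|\leq2nR^3\epsilon\leq R^4\epsilon/2$. Since $\|U^{\pm1}\|\leq R^2$, the matrix $U_0$ is nonsingular and $\|U_0^{\pm1}\|\leq2R^2$. So $U_0=\Pi Z$, and we take $W_1=O\Pi+OU_1Z^{-1}$.
\end{proof}

Put $\epsilon_0=\rho^2e^{-L/2}$. A deflation leaves $u$ unchanged, so by Lemma~\ref{tm:bounds}(iii) it changes a realization by at most $\epsilon_0$.

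\begin{Proposition}\label{tm:shadow}
Consider a call at depth $h$. On its index sets, let $Y$ be either
\begin{itemize}
\item[(a)] a realization of an $h$-initial state $\zeta$, or
\item[(b)] a diagonal matrix with $\|Y\|\leq\rho$ and $\mu(Y)\geq1/(2\kappa)$.
\end{itemize}
Let $\|X-Y\|\leq\epsilon$, where $\epsilon_0\leq\epsilon\leq\rho^{-2N_h}$. With probability at least $1-\varphi_h(\zeta)$ in case (a), and always in case (b), the transformation that the call produces on $X$ has the form $WZ$, where $Z$ is diagonal and
$$\|Z^{\pm1}\|\leq\rho^{N_h},\qquad\|W-O\|\leq\rho^{N_h}\epsilon$$
for an orthogonal eigenvector matrix $O$ of $Y$ with $\|O\|\leq\rho$.
\end{Proposition}

\begin{proof}
We use downward induction on $h$. In case (a) we may assume that $\gap(f)\geq1/\kappa$, since otherwise $\varphi_h\geq1$. For order $2$, the step on $X$ has $|s|\geq1/(4\kappa)$, so $|x|,|y|\leq\rho^2$ and $\|V^{\pm1}\|\leq\rho^5$. As $V^{-1}XV$ is diagonal, Lemma~\ref{tm:pert} with $R=\rho^5$ gives the claim with exponent $45\leq N_h$.

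Let the order be at least $3$, put $N=N_{h+1}$, and consider case (a). We run the idealized process alongside the call, counting an interchange as a round. After $k$ rounds we maintain a matrix $Y_k$ and a factorization $W_kZ_k$ of the accumulated transformation, with $Z_k$ diagonal, such that
\begin{equation}\label{eq:invariant}
\|W_k^{\pm1}\|,\|Z_k^{\pm1}\|\leq\rho^{2Nk},\qquad\|W_k^{-1}XW_k-Y_k\|\leq\rho^{2Nk}\epsilon.
\end{equation}
Until termination, $Y_k$ realizes the current state. Afterwards it is diagonal. We start with $Y_0=Y$ and $W_0=Z_0=I$. Put $R=\rho^{2N(K+1)}$. Then $R^{10}\leq\rho^{N_h}$, so $\epsilon\leq R^{-20}$ and the errors in~\eqref{eq:invariant} are in the range required for subcalls.

Given the past, the uniform choice of $S$ induces a uniform choice of $\sS$ through $Y_k$. Apply the induction hypothesis to the subcall on the corresponding submatrix of $W_k^{-1}XW_k$. Except with probability $\varphi_{h+1}(\zeta')$, the child $\zeta'$ has simple eigenvalues and the subcall produces $W'Z'$ with $\|W'-O'\|\leq\rho^{N+2Nk}\epsilon$ and $\|Z'^{\pm1}\|\leq\rho^N$. For an interchange, take $W'=Z'=O'=I$. By equivariance, the new accumulated transformation is
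$$W_kZ_k\cdot Z_k^{-1}W'Z'Z_k=(W_kW')(Z'Z_k).$$
Let $Y_{k+1}$ be $O'^TY_kO'$ after deflation. Lemma~\ref{tm:realize} shows that it has the required form. The new error is at most $\rho^{N+2Nk+5}\epsilon+\epsilon_0$ by~\eqref{eq:lip}, so~\eqref{eq:invariant} holds for $k+1$.

At termination, $Y_k$ is diagonal and is similar to a matrix within $2R^3\epsilon$ of $Y$. The Bauer--Fike discs about the eigenvalues of $Y$ have radius $2\rho^2R^3\epsilon<1/(4\kappa)$. They are disjoint, so by continuity each contains one eigenvalue of $Y_k$. Hence $Y_k$ satisfies (b). In the remaining rounds we use case (b) of the induction hypothesis, and the diagonal entries of $Y_k$ are merely permuted. If $Y$ itself satisfies (b), we do this from the start.

Up to the first unsuccessful subcall, the states follow the transition probabilities of the idealized process. By a union bound and~\eqref{eq:phi}, the probability that the process fails or a subcall is unsuccessful is at most $\varphi_h(\zeta)$. Otherwise, after the last round, $W_k^{-1}YW_k$ is within $R^3\epsilon$ of a diagonal matrix. Lemma~\ref{tm:pert} gives the required factorization, with error at most $R^{10}\epsilon$ and $\|Z^{\pm1}\|\leq R^4$.
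\end{proof}

We turn to the outer loop. Let $A_k=A[\{1,\ldots,k\}]$. If $A_{k-1}$ has simple eigenvalues, let $\zeta_k(A)$ be the state of type $(1,k-1)$ with $f=\det(zI-A_k)$ and $Q=\det(zI-A_{k-1})$. Explicitly, if $U$ is an eigenvector matrix of $A_{k-1}$, then
\begin{equation}\label{eq:border}
U^{-1}A_kU=\begin{bmatrix}\diag(d_j)&\xi\\ \eta^T&c\end{bmatrix},\qquad\zeta_k(A)=\bigl(c,\emptyset,\{(d_j,\xi_j\eta_j)\}\bigr).
\end{equation}

\begin{Proposition}\label{tm:outer}
Suppose that $\|A\|\leq H^{1/n}$, the eigenvalues of each $A_k$ are at least $1/\kappa$ apart, and all weights of $\zeta_3(A),\ldots,\zeta_n(A)$ have modulus at least $1/\kappa$. Then these states are $0$-initial. With probability at least $1-\sum_{k=3}^n\varphi_0(\zeta_k(A))$,
$$F_{\W_K}(A)\in\D\qquad\text{and}\qquad\off(F_{\W_K}(A))\leq e^{-L/4}.$$
\end{Proposition}

\begin{proof}
The first assertion follows from the definitions. Spectral projectors of $A_k$ have norm at most $(2\|A\|\kappa)^n\leq e^{2n^3K}$. An eigenvector matrix with unit columns therefore has $\|U^{\pm1}\|\leq ne^{2n^3K}$. Multiplying its $j$th column by $\sqrt{\xi_j/\eta_j}$ makes~\eqref{eq:border} symmetric. This factor and its inverse have modulus at most $e^{4n^3K}$. We obtain eigenvector matrices $U_k$ of $A_k$ with $\|U_k^{\pm1}\|\leq\rho$, such that $U_{k-1}^{-1}A_kU_{k-1}$ realizes $\zeta_k(A)$. This remains true after any permutation of their columns.

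Put $N=N_0$. We claim that, as long as the calls succeed, the transformation after the call for $k$ is $W_kZ_k$, where $Z_k$ is diagonal and, for some order of the columns of $U_k$,
$$\|W_k-U_k\|\leq\epsilon_k:=\rho^{2Nk}\epsilon_0,\qquad\|Z_k^{\pm1}\|\leq\rho^{2Nk}.$$
For $k=2$ the single step produces an exact eigenvector matrix $V$ with $\|V^{\pm1}\|\leq\rho$, so the claim holds. For $k\geq3$, \eqref{eq:lip} lets us apply Proposition~\ref{tm:shadow} to $W_{k-1}^{-1}A_kW_{k-1}$ with $\epsilon=\rho^5\epsilon_{k-1}$. This is small enough by~\eqref{eq:L}. Except with probability $\varphi_0(\zeta_k(A))$, we obtain $W'Z'$ with $\|W'-O\|\leq\rho^{N+5}\epsilon_{k-1}$. The eigenvector matrix $U_{k-1}O$ equals $U_kZ''$, with $Z''$ diagonal and $\|Z''^{\pm1}\|\leq\rho^3$. Take $W_k=W_{k-1}W'Z''^{-1}$ and $Z_k=Z''Z'Z_{k-1}$. The error is at most $\rho^{N+10}\epsilon_{k-1}$, which proves the claim.

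For $k=n$, the final matrix is within $\rho^{6nN+5}\epsilon_0$ of a diagonal matrix whose entries are the eigenvalues of $A$. Both conclusions follow from~\eqref{eq:L}.
\end{proof}

\subsection{Random and randomly perturbed matrices}

Let $G\in\C^{n\times n}$ have independent entries with density $\pi^{-1}e^{-|z|^2}$, and let it be independent of $\W_K$.

\begin{Theorem}\label{tm:main}
There is an absolute constant $C$ with the following property. For $n\geq3$ and $K\geq n^C$, the word $\W_K$ has length at most $nK^{5\log n}$. With probability at least $1-\exp(-K/n^C)$, the naive Jacobi algorithm in exact arithmetic satisfies
$$F_{\W_K}(G)\in\D\qquad\text{and}\qquad\off(F_{\W_K}(G))\leq\exp\bigl(-\exp(K/n^C)\bigr).$$
On this event, the iteration converges under every continuation that contains each pivot pair infinitely often. It converges quadratically under every cyclic continuation.
\end{Theorem}

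\begin{proof}
By Ginibre's formula~\cite{Gin}, the $j$-point correlation function of the eigenvalues of $G_k$ is $\det[\mathcal K(z_a,z_b)]_{a,b\leq j}$, where
$$\mathcal K(z,w)=\pi^{-1}e^{-(|z|^2+|w|^2)/2}\sum_{i<k}(z\bar w)^i/i!.$$
By Hadamard's inequality it is at most $\prod_a\mathcal K(z_a,z_a)$. Here $\mathcal K(z,z)\leq1/\pi$ and $\int\mathcal K(z,z)\,|dz|^2=k$. So the unordered spectrum has density at most one, and it contains two points less than $t$ apart with probability at most $kt^2$.

Put $\theta=H^{1/(13n^2)}$. Let $\mathcal E$ be the event that $\|G\|\leq\theta$ and the eigenvalues of each $G_k$ are at least $1/\theta$ apart. Since $\mathbb E\|G\|_F^2=n^2$, its complement has probability at most $2n^2\theta^{-2}$.

Condition on $G_{k-1}$ and take $U$ with unit columns in~\eqref{eq:border}. Each $\xi_j$ and $\eta_j$ is a centered complex Gaussian of variance at least one. Hence $\mathbb P(|\xi_j\eta_j|<1/\kappa)\leq2/\kappa$. The vector $(\xi,\eta)$ is the image of a standard Gaussian vector under $U^{-1}\oplus U^T$. This map has determinant one, so $(\xi,\eta)$ has density at most one. On $\mathcal E$, the bound $(2\theta^2)^{n-2}$ for the spectral projectors gives $|\xi_j|,|\eta_j|\leq a:=\theta^{3n}$.

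The image of Lebesgue measure on $\{|\xi_j|,|\eta_j|\leq a\}$ under $w=\xi_j\eta_j$ has density $2\pi|w|^2\log(a^2/|w|)\leq2a^4$ with respect to $|dw/w|^2$. The law of $\zeta_k(G)$ restricted to $\mathcal E$ therefore has $\omega$-density at most $(2a^4)^n\leq H$. By Propositions~\ref{tm:ideal} and~\ref{tm:outer}, the total probability of failure is at most
$$2n^2\theta^{-2}+2n^2/\kappa+2nH^{-7}\leq1/\theta.$$
For large $C$, both $\theta$ and $L/4$ are at least $\exp(K/n^C)$. The statements on continuations follow from Lemma~\ref{tm:local} and~\cite[Theorem~3.7]{BMP}.
\end{proof}

\begin{Corollary}\label{tm:smoothed}
Let $n\geq3$ and $0<\sigma,\delta\leq1/2$. Put $K=\lceil n^C(2n^2\log\frac1\sigma+\log\frac1\delta+2)\rceil$. Then $\W_K$ has length $(n\log\frac1{\sigma\delta})^{O(\log n)}$, and for every $A$ with $\|A\|_F\leq1$,
$$\mathbb P\bigl(F_{\W_K}(A+\sigma G)\in\D\bigr)\geq1-\delta.$$
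There is also one fixed outcome of $\W_K$ for which this inequality holds for every such $A$.
\end{Corollary}

\begin{proof}
Since $\|X\|_F^2\leq2\|X-A\|_F^2+2$, the density of $A+\sigma G$ is at most $e^2\sigma^{-2n^2}$ times that of $G$. Apply Theorem~\ref{tm:main}. For the last statement, choose an outcome whose probability of failure on $G$ is at most the average.
\end{proof}

Appending one row-wise cycle to this word and repeating the result gives a quasi-cyclic strategy. By Lemma~\ref{tm:local}, it converges on $A+\sigma G$ with probability at least $1-\delta$.

\subsection{Almost all matrices}

To obtain convergence almost everywhere, we must be able to continue after an unsuccessful word. The matrix $F_\W(G)$ has zero entries, so it has no density. The next lemma shows that the data used in Proposition~\ref{tm:outer} still have one.

\begin{Lemma}\label{tm:generic}
Fix a word $\W$, an index set $J$ with $|J|\geq3$, and $t\in J$. For $X=F_\W(A)$, let $\chi(A)\in\C^{2|J|-1}$ list the free coefficients of the characteristic polynomials $f$ of $X[J]$ and $Q$ of $X[J\setminus\{t\}]$. Then the preimage of every Lebesgue-null set under $\chi$ is null.
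\end{Lemma}

\begin{proof}
We first reduce the claim to a neighborhood of a diagonal matrix $\Delta$ with distinct diagonal entries. If $V$ is the accumulated transformation, put $P_i=Ve_ie_i^TV^{-1}$. The vector $\chi$ is a polynomial function of $A$ and the $P_i$. With $P=P_p+P_q$ and $M=PAP$, a step replaces $P_p,P_q$ by
$$\tfrac12P\mp s^{-1}\bigl(M-\tfrac12(\tr M)P\bigr),\qquad s^2=2\tr M^2-(\tr M)^2.$$
Allow both signs of $s$ at each step. Let $\Omega_l$ be the set of matrices for which no $s$ vanishes in the first $l$ steps, for any signs. The sign choices form a finite covering of $\Omega_l$. The product of the next $s^2$ over its sheets is holomorphic on $\Omega_l$ and nonzero at $\Delta$. By induction, each $\Omega_l$ is open, connected, of full measure, and contains $\Delta$.

Thus, almost everywhere, $\chi$ takes the value of one of finitely many algebraic branches, each obtained by continuation of a germ at $\Delta$. It suffices to prove that the components of each such germ are algebraically independent. Then every branch has full rank almost everywhere, which implies the lemma.

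At $\Delta$, a step fixes or interchanges $P_p$ and $P_q$. After renumbering the $P_i$, each germ is therefore that of the actual algorithm for another word and another choice of $J,t$. So we need only treat the actual algorithm near $\Delta$, for all words. On matrices $A[J]\oplus\Delta[J^c]$, steps with pivots not contained in $J$ do nothing. Hence we may assume that $J=\{1,\ldots,n\}$. We use induction on $n$.

For $n=3$, draw $A$ from a small ball about $\Delta$. We show that $(f,Q)$ has a density for all three $t$, by induction on the length of the word. For the empty word, $\chi$ is a polynomial map with dense image, as arrowhead matrices show. A step with pivot $(p,q)$ leaves $(f,Q)$ unchanged for the third index $t$. Afterwards the matrix is an arrowhead, almost surely with two live spokes. By~\eqref{eq:f}, the data for $p$ and $q$ arise from those for $t$ by the two transitions with $m=l=1$. They have densities by Proposition~\ref{tm:half}. This gives algebraic independence.

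Let $n\geq4$, let $\lambda_i$ be the eigenvalue near $\Delta_{ii}$, and put $\gamma_i=Q(\lambda_i)/f'(\lambda_i)$. Since $\sum\gamma_i=1$, it is equivalent to prove algebraic independence of all the $\lambda_i$ and the $\gamma_j$ with $j\neq t$. Suppose that a nonzero polynomial $\Psi$ vanishes on them. Holomorphic germs form an integral domain, so we may take $\Psi$ irreducible. Fix $j\neq t$, and restrict to matrices whose $j$th row and column vanish off the diagonal. Then $\gamma_j=0$, $\lambda_j$ is free, and the other variables belong to a problem of order $n-1$. By induction, $\Psi$ is divisible by the variable $\gamma_j$. This holds for at least two indices $j$, contrary to irreducibility.
\end{proof}

\begin{Theorem}\label{tm:ae}
For every $n\geq3$ there is an infinite sequence of pivot pairs with the following property. For Lebesgue-almost every $A\in\C^{n\times n}$, the naive Jacobi algorithm in exact arithmetic converges under this sequence to a diagonal matrix. The accumulated transformations converge to a nonsingular eigenvector matrix of $A$.
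\end{Theorem}

\begin{proof}
Fix a word $\W$ and let $X=F_\W(G)$. By Lemma~\ref{tm:generic}, the states $\zeta_k(X)$, $3\leq k\leq n$, have densities $g_k$ with respect to $\omega$. Almost surely their weights are nonzero and their polynomials have simple zeros. So the event $\mathcal E_K$ that $X$ satisfies the hypotheses of Proposition~\ref{tm:outer} has probability tending to one as $K\to\infty$. By Proposition~\ref{tm:ideal},
$$\mathbb E\bigl[\mathbf 1_{\mathcal E_K}\min(1,\varphi_0(\zeta_k(X)))\bigr]\leq\mathbb P\bigl(g_k(\zeta_k(X))>H\bigr)+2H^{-7}\longrightarrow0.$$
Hence $\mathbb P(F_{\W_K}(X)\in\D)\to1$.

Construct the sequence in stages. At stage $j$, let $\W$ be the word built so far. Append an outcome of $\W_K$, with $K$ large enough, such that the combined word takes $G$ into $\D$ with probability at least $1-2^{-j}$. Then append one row-wise cycle. Every pair occurs infinitely often in the resulting sequence. The set of matrices whose iterates never enter $\D$ has Gaussian measure zero, and hence Lebesgue measure zero. Lemma~\ref{tm:local} completes the proof.
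\end{proof}

\begin{Remark}
For $n=3$, the word $\W_K$ starts with $(1,2)$, and each later pivot is chosen uniformly from the two pairs other than the preceding one. Letting $K\to\infty$ in Theorem~\ref{tm:main} shows that this random strategy converges with probability one for almost every complex $3\times3$ matrix.
\end{Remark}

\section{Conclusion}\label{sec:conclusion}

With a suitable order of the pivots, the naive Jacobi algorithm diagonalizes almost every complex matrix, without a preconditioner or norm-reducing steps. The order can be fixed before the matrix is known. After a small complex Gaussian perturbation of any input, quasi-polynomially many steps reach the region of quadratic convergence with high probability.

The results assume exact arithmetic, and the lengths required by the proof are far too large for practical use. The random words $\W_K$ are explicit, whereas the infinite sequence in Theorem~\ref{tm:ae} is obtained by an existence argument. Real matrices form a null set and are covered only after a complex perturbation. We have not decided whether words of polynomial length suffice, or whether any cyclic strategy converges almost everywhere.

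\begin{thebibliography}{99}

\bibitem{AH} M.~Atiyah and N.~Hitchin, \emph{The Geometry and Dynamics of Magnetic Monopoles}, Princeton University Press, 1988.

\bibitem{BGKS} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava, \emph{Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time}, Found. Comput. Math., 23 (2023), pp.~1959--2047.

\bibitem{BMP} E.~Begovi\'c Kova\v{c}, M.~Milolo\v{z}a Pandur, and A.~Perkovi\'c, \emph{Convergence and mixed-precision preconditioning for the ``naive'' Jacobi eigenvalue algorithm}, arXiv:2607.20749, 2026.

\bibitem{BP} E.~Begovi\'c Kova\v{c} and A.~Perkovi\'c, \emph{Convergence of the Eberlein diagonalization method under the generalized serial pivot strategies}, arXiv:2212.07774, 2022.

\bibitem{Cuppen} J.~J.~M. Cuppen, \emph{A divide and conquer method for the symmetric tridiagonal eigenproblem}, Numer. Math., 36 (1981), pp.~177--195.

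\bibitem{DLSW} J.~Demmel, H.~Luo, R.~Schneider, and Y.~Wang, \emph{Minimizing the arithmetic and communication complexity of Jacobi's method for eigenvalues and singular values}, preprint, 2025.

\bibitem{DS} I.~Detherage and R.~Shah, \emph{A unified perspective on orthogonalization and diagonalization}, preprint, 2025.

\bibitem{DE} I.~Dumitriu and A.~Edelman, \emph{Matrix models for beta ensembles}, J. Math. Phys., 43 (2002), pp.~5830--5847.

\bibitem{Eb} P.~J. Eberlein, \emph{A Jacobi-like method for the automatic computation of eigenvalues and eigenvectors of an arbitrary matrix}, J. Soc. Indust. Appl. Math., 10 (1962), pp.~74--88.

\bibitem{FR} P.~J. Forrester and E.~M. Rains, \emph{Interpretations of some parameter dependent generalizations of classical matrix ensembles}, Probab. Theory Related Fields, 131 (2005), pp.~1--61.

\bibitem{FH} G.~E. Forsythe and P.~Henrici, \emph{The cyclic Jacobi method for computing the principal values of a complex matrix}, Trans. Amer. Math. Soc., 94 (1960), pp.~1--23.

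\bibitem{Gin} J.~Ginibre, \emph{Statistical ensembles of complex, quaternion, and real matrices}, J. Math. Phys., 6 (1965), pp.~440--449.

\bibitem{GE} M.~Gu and S.~C. Eisenstat, \emph{A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem}, SIAM J. Matrix Anal. Appl., 16 (1995), pp.~172--191.

\bibitem{Mehl} C.~Mehl, \emph{On asymptotic convergence of nonsymmetric Jacobi algorithms}, SIAM J. Matrix Anal. Appl., 30 (2008), pp.~291--311.

\bibitem{Ves} K.~Veseli\'c, \emph{Naive Jacobi algorithms for general matrices}, IV International Workshop on Accurate Solution of Eigenvalue Problems, Split, 2002.

\bibitem{Wang} Y.~Wang, \emph{The Limitations of Jacobi Methods for Triangulating Square Matrices}, Memorandum ERL-M551, University of California, Berkeley, 1975.

\bibitem{Zach} W.~Zacharias, \emph{\"Uber die Eigenwertberechnung mittels primitiver Jacobi-\"ahnlicher Verfahren}, PhD thesis, Fernuniversit\"at Hagen, 1989.

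\end{thebibliography}

\end{document}
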